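# A short proof of the optimal intelligibility theorem for linguistic agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an agent who must both speak to and understand the user of a given language, using one association matrix for both tasks. Komarova and Niyogi proved that such an agent can come arbitrarily close to the performance of one who optimizes speaking and listening separately. Their proof analyzes loops in a graph, and needs further arguments for ties, non-uniform frequencies of meanings and infinite languages. We replace it by an explicit formula and one application of convexity, which cover all these cases at once. For finite languages the same proof gives a rate of convergence that depends only on the size of the language.

*Keywords:* Linguistic agents; Mutual intelligibility; Best response; Association matrix

## 1. Introduction

Suppose that a newcomer wishes to converse with the user of a known language. As a listener, the newcomer should assign to each signal the meaning most likely to have caused it. As a speaker, the newcomer should express each meaning by the signal most likely to be understood. If both behaviors must come from one table of associations between signals and meanings, these two aims might conflict. Two questions arise:

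- Does the use of a single table lower the supremum of the mutual intelligibility?
- How can a nearly optimal table be found?

The main theorem of Komarova and Niyogi [4] answers the first question in the negative. In this paper we prove it by answering the second with a formula. Divide each entry of the given language by its row sum and its column sum, multiply by the frequency of the meaning, and call the resulting matrix $W$. The row maxima of $W$ are the best interpretations, and its column maxima are the best signals. Raising all entries of $W$ to a high power therefore makes both behaviors nearly optimal.

### 1.1. The proof in the context of previous work

Hurford [3] modeled linguistic agents by a production matrix and a comprehension matrix. His "calculator", like the "obverter" of Oliphant and Batali [7] and the Bayesian learner of Oliphant [6], chooses the best encoder and the best decoder against a given language.

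Komarova and Niyogi required the two matrices to be the conditional distributions of one measure. Their proof, the only earlier one known to us, has the following stages:

- For a finite language with unique maxima and equally frequent meanings, the optimal entries are joined into a graph. A cyclic chain of inequalities shows that it has no loops [4, Lemma 3.2].
- The graph is oriented, and powers of a small parameter are assigned along its edges. This proves [4, Theorem 3.1].
- Ties can create loops, and are treated by a second lemma. The argument is then adapted to non-uniform frequencies [4, Sections 3.2.1 and 3.2.2].
- Infinite languages are reduced to finite ones by a series of tail estimates [4, Theorem 3.8 and Appendix A].

We prove the most general of these statements directly. The proof uses no graph, never selects a best encoder or decoder, and relies on no result of [4].

Its ingredients are familiar. The logarithm of a joint probability divided by its marginals is the pointwise mutual information, used for word association by Church and Hanks [1]. The same quantity serves as a symmetric weight in Bayesian associative networks [5], and we claim no novelty for the fact that it encodes both conditional distributions. Normalized powers are the usual "soft maximum", as in the Rational Speech Act model [2,9]. Wang, Wang, Paranamana and Shafto [8] study high entrywise powers of a shared matrix in cooperative communication. They apply Sinkhorn scaling to these powers and obtain concentration on the permutations of largest product. Our contribution is the observation that the powers of $W$, with no further row or column scaling, solve the best response problem of [4].

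Section 2 fixes the notation. Section 3 contains the theorem and its complete proof. Section 4 draws some consequences, and Section 5 concludes.

## 2. Communicability of two languages

### 2.1. Basic notions

We use the model of [4]. The signals $s_1,s_2,\ldots$ and the meanings $m_1,m_2,\ldots$ form finite or countably infinite sets. The row index $i$ always ranges over signals, and the column index $j$ over meanings. A *language* is a probability measure $\mu$ on the pairs $(s_i,m_j)$. Its *encoding* and *decoding matrices* are

$$
P_{ij}=\frac{\mu(s_i,m_j)}{\sum_k\mu(s_k,m_j)},\qquad
Q_{ij}=\frac{\mu(s_i,m_j)}{\sum_k\mu(s_i,m_k)}.
$$

Throughout the paper, $0/0=0$. Thus each column of $P$ and each row of $Q$ sums to one or to zero.

### 2.2. The communicability function

Let $\sigma_j$ be the probability that the meaning $m_j$ has to be conveyed. Fix a language $\mu_0$, with matrices $P^0$ and $Q^0$. Its *communicability* with $\mu$ is the probability of a successful exchange, averaged over the two directions:

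$$
F(\mu_0,\mu)=\frac12\sum_{i,j}\sigma_j\left(P^0_{ij}Q_{ij}+Q^0_{ij}P_{ij}\right)\in[0,1].
$$

All series in this paper have non-negative terms and may be summed in any order.

## 3. Approaching the highest communicability

Optimizing each row of $Q$ and each column of $P$ independently gives the value

$$
F^*=\frac12\sum_i\sup_j\,\sigma_jP^0_{ij}+\frac12\sum_j\sup_i\,\sigma_jQ^0_{ij}.
$$

**Theorem 3.1** (Komarova and Niyogi [4]). *For every finite or countably infinite language $\mu_0$ and every probability distribution $\sigma$,*

$$
\sup_\mu F(\mu_0,\mu)=F^*.
$$

There are two things to establish:

(a) $F(\mu_0,\mu)\le F^*$ for every language $\mu$;

(b) $F(\mu_0,\mu_n)\to F^*$ for some sequence of languages $\mu_n$.

### 3.1. The auxiliary matrix

Let $r_i$ and $c_j$ be the row sums and the column sums of $\mu_0$, and put

$$
W_{ij}=\frac{\sigma_j\,\mu_0(s_i,m_j)}{r_i\,c_j}.
$$

Then $\sigma_jP^0_{ij}=r_iW_{ij}$ and $\sigma_jQ^0_{ij}=c_jW_{ij}$. (If $r_ic_j=0$, all four quantities vanish.) Hence

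$$
2F(\mu_0,\mu)=\sum_i r_i\sum_jQ_{ij}W_{ij}+\sum_j c_j\sum_iP_{ij}W_{ij},\tag{1}
$$

$$
2F^*=\sum_i r_i\,\sup_jW_{ij}+\sum_j c_j\,\sup_iW_{ij}.\tag{2}
$$

To compare the averages in (1) with the suprema in (2), we use the following standard inequality.

**Lemma 3.2.** *Let $x_1,\ldots,x_K\ge0$, let $t>0$, and put $p_k=x_k^t/\sum_l x_l^t$. Then*

$$
\sum_kp_kx_k\ge K^{-1/t}\max_kx_k.
$$

**Proof.** We may assume that $x=\max_kx_k$ is positive, so that $\sum_kp_k=1$. Since $p_k\le(x_k/x)^t$, we have $x_k\ge x\,p_k^{1/t}$. By the convexity of $p\mapsto p^{1+1/t}$,

$$
\sum_kp_kx_k\ge x\sum_kp_k^{1+1/t}\ge xK\,(1/K)^{1+1/t}=K^{-1/t}x.\qquad\square
$$

### 3.2. Proof of Theorem 3.1

**Proof.** Part (a) follows from (1) and (2), because the rows of $Q$ and the columns of $P$ sum to at most one.

For (b) we may assume that $W\ne0$, since otherwise $F$ and $F^*$ both vanish. For all large $n$ we can then define a language by

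$$
\mu_n(s_i,m_j)=\begin{cases}(W_{ij})^n/Z_n,& i,j\le n,\\ 0,&\text{otherwise,}\end{cases}\tag{3}
$$

where $Z_n>0$ is the normalizing constant. Each row $i\le n$ of its decoding matrix, and each column $j\le n$ of its encoding matrix, consists of the normalized $n$th powers of at most $n$ entries of $W$. Applying Lemma 3.2, with $t=n$ and $K\le n$, to the corresponding inner sums in (1), we obtain

$$
2F(\mu_0,\mu_n)\ge n^{-1/n}\Big(\sum_{i\le n}r_i\max_{j\le n}W_{ij}+\sum_{j\le n}c_j\max_{i\le n}W_{ij}\Big).
$$

As $n\to\infty$, the factor $n^{-1/n}$ tends to one. By monotone convergence, the expression in parentheses increases to (2). Together with (a), this proves (b). $\square$

**Remarks.**

1. Suppose that the language is finite, with $M$ equally frequent meanings and unique maxima. The *best decoder* $Q^*$ has ones at the row maxima of $P^0$, the *best encoder* $P^*$ has ones at the column maxima of $Q^0$, and their other entries are zero. Then
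$$
F^*=\frac1{2M}\operatorname{tr}\big(P^0(Q^*)^{\mathrm T}+P^*(Q^0)^{\mathrm T}\big),
$$
which is the formula of [4, Theorem 3.1].

2. For infinite languages we obtain [4, Theorem 3.8]. The printed statement of that theorem omits the weight $\sigma_j$ in the second sum of $F^*$. This is a misprint: the weight appears in [4, Appendix A], and without it the sum diverges for an infinite one-to-one language.

3. The proof allows ties, unused signals, inexpressible meanings, meanings of frequency zero, and suprema that are not attained.

## 4. Implications for the best response

Nothing in this section is needed for Theorem 3.1. To avoid degenerate cases, we assume here that $W$ has no zero row or column.

### 4.1. Finite languages

For a finite language the cutoff in (3) is unnecessary.

**Corollary 4.1.** *Let there be at most $K$ signals and at most $K$ meanings. For $\varepsilon>0$, let $\nu_\varepsilon$ be the language with entries proportional to $(W_{ij})^{1/\varepsilon}$. Then*

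$$
K^{-\varepsilon}F^*\le F(\mu_0,\nu_\varepsilon)\le F^*.
$$

*As $\varepsilon\to0$, each row of its decoding matrix (column of its encoding matrix) tends to the uniform distribution on the maximal entries of that row (column) of $W$.*

**Proof.** The upper bound is (a). For the lower bound, apply Lemma 3.2 with $t=1/\varepsilon$ to the inner sums in (1). The limits follow from the fact that $(y/x)^{1/\varepsilon}\to0$ whenever $0\le y<x$. $\square$

The loss of communicability is thus at most $\varepsilon\ln K$, however small the gaps between the entries may be. In the setting of Remark 1 the two limits are $Q^*$ and $P^*$, so we also recover the convergence statement [4, Eq. (10)].

### 4.2. When the supremum is attained

A *best response* is a language $\mu$ with $F(\mu_0,\mu)=F^*$. Call an entry of $W$ a *peak* if it is maximal both in its row and in its column. The following criterion may be compared with [4, Theorem 3.9].

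**Corollary 4.2.** *A language is a best response if and only if its support consists of peaks and meets every row and every column.*

**Proof.** All $r_i$ and $c_j$ are positive, and $F^*\le1$ by Theorem 3.1. Therefore (1) equals (2) exactly when each inner sum equals the corresponding supremum. These suprema are positive. Equality thus means that every row and every column of $\mu$ is nonzero and is supported on maximal entries of the same row or column of $W$. $\square$

**Example 4.3.** Take the language of [4, Example 3.7], whose graph contains a loop, with uniform $\sigma$:

$$
\mu_0=\frac1{43}\begin{pmatrix}8&5&2\\2&10&2\\3&9&2\end{pmatrix},\qquad
W\propto\begin{pmatrix}2688&910&1456\\720&1950&1560\\1080&1755&1560\end{pmatrix}.
$$

The encoding and decoding matrices of $\nu_\varepsilon$ tend to

$$
\begin{pmatrix}1&0&0\\0&1&1/2\\0&0&1/2\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}1&0&0\\0&1&0\\0&1&0\end{pmatrix},
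$$

respectively. The communicability tends to $F^*\approx0.466$, whereas imitation gives $F(\mu_0,\mu_0)\approx0.382$. The third row of $W$ contains no peak, so no language attains $F^*$.

## 5. Conclusions

We have given a short, self-contained proof of the theorem of Komarova and Niyogi for arbitrary countable languages and arbitrary frequencies of meanings. Optimal listening and optimal speaking maximize the same matrix $W$, one along its rows and the other along its columns. The entrywise powers of $W$ approach both optima together.
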